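# UNITARY IDR(s): UPPER AND LOWER BOUNDS ON THE WORD LENGTH FOR FINITE TERMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, and in the generic case, IDR(s) solves a nonsymmetric system of order $N$ with $N+N/s$ matrix-vector products. We study how much precision such a count requires. We construct a variant of IDR(s) that updates $s+1$ vectors and cannot break down. Suppose that the matrix has distinct eigenvalues, and that $\Lambda$ is a known bound for its condition number $\kappa$, its eigenvector condition number, and its inverse relative eigenvalue gap. With Gaussian shadow vectors and $O(\varepsilon^{-1}(N/s)\log(N\Lambda))$ bits, the floating-point algorithm then reaches a fixed tolerance within $N+(1+\varepsilon)N/s+1$ products, with probability at least $0.99$. We also construct normal matrices, with eigenvalue gaps at least $1/(N\kappa)$, that give a lower bound. Under worst-case errors in the products, every transpose-free Krylov recurrence that starts from the right-hand side and stores $m\le cN/\log N$ vectors needs $\Omega((N/m)\log\kappa)$ bits to reduce the residual at all in $O(N)$ products. For such matrices, with $\kappa\ge N$ and fixed $\varepsilon$, the two bounds agree up to a constant factor.

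**Key words.** induced dimension reduction, Krylov subspace methods, short recurrences, rounding errors, lower bounds

**AMS subject classifications.** 65F10, 65G50, 65Y20

## 1. Introduction.

Many Krylov methods for a nonsingular system of order $N$,

$$Ax=b,$$

are finite in exact arithmetic. Full GMRES ends after at most $N$ matrix-vector products, and no method that avoids $A^H$ can do with fewer in general [6]. With Householder orthogonalization this property survives rounding [7], but up to $N$ vectors must be stored.

Short recurrences trade storage for products. Bi-CGSTAB [22] keeps a few vectors and, barring breakdown, ends after $2N$ products. The IDR(s) method of Sonneveld and van Gijzen keeps $O(s)$ vectors and generically ends after $N+N/s$ products [20, Corollary 3.2]. The same count holds for ML(k)BiCGSTAB [25] with $k=s$. These statements all assume exact arithmetic.

Most of what is known about short recurrences in finite precision concerns Hermitian matrices. Greenbaum [8] interpreted the perturbed CG process as an exact process for a larger matrix, and Musco, Musco, and Sidford [12] showed limits of the resulting bounds. Sinha [19] gave a precision that suffices for $N$ steps of CG; see [1, section 2.6] for related questions. For Bi-CG, Tong and Ye [21] bounded the residuals in terms of quantities generated during the run.

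A second line of work uses blocks of vectors. Peng and Vempala [15] showed that a randomized block Krylov method with large block size $s$ needs words of only about $N/s$ bits, up to logarithms. Their estimates were sharpened and extended in [14, 5]. That method symmetrizes the problem and hence uses $A^H$. We know of no published result that guarantees a count near $N+N/s$ for a transpose-free short recurrence with a comparable word length, or that shows such a word length to be necessary.

In this paper we prove both. Scale $A$ so that $\|A\|\le1$, and let $\|A^{-1}\|\le\kappa$. Suppose that $A$ has an eigenvector matrix with condition number at most $\kappa_V$, and eigenvalues at mutual distance at least $\gamma$. For a fixed tolerance and failure probability, we show that a new variant of IDR(s) needs at most

$$N+(1+\varepsilon)\frac Ns+1\ \text{ products and }\ O\Big(\frac{N}{\varepsilon s}\log\frac{N\kappa\kappa_V}{\gamma}\Big)\ \text{ bits}. \tag{1.1}$$

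The error analysis never compares the computed process with the exact one. It follows two quantities that are insensitive to rounding: the singular values of a rational matrix function, and a determinant.

For the converse we consider all recurrences that start from $b$, use only linear combinations and products with $A$, and store $m$ vectors. We allow worst-case errors of relative size $2^{-p}$ in the products. If $m\le cN/\log N$, then any progress within $O(N)$ products requires $p=\Omega((N/m)\log\kappa)$, even when $\kappa_V=1$ and $\gamma=1/(N\kappa)$. If multiple eigenvalues are allowed, and $m<N/2$ and $2\le\kappa\le2^p$, then the number $T$ of products must satisfy $Tmp=\Omega(N^2\log\kappa)$.

Section 2 contains a finite precision form of the IDR theorem. Section 3 turns it into an algorithm and bounds the number of steps. Section 4 treats random shadow vectors and proves (1.1). Section 5 gives the examples for the lower bounds, and section 6 concludes.

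## 2. The IDR theorem in finite precision.

Norms are Euclidean or spectral unless marked otherwise. Let $N\ge2$, $1\le s\le N$, and $P\in\mathbb C^{N\times s}$. In sections 2–4 we assume

$$\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\|b\|=1,\qquad\|P\|\le1.$$

We put $\omega=4N\kappa$ and $B=I-\omega A$, and we fix a number $0<\theta\le\frac12$.

For constant $\omega$, the IDR spaces $\mathcal G_0=\mathbb C^N$, $\mathcal G_j=B(\mathcal G_{j-1}\cap\mathcal N(P^H))$ are given by (cf. [18])

$$\mathcal G_j=\{r:\ P^HB^{-i}r=0,\ i=1,\dots,j\}. \tag{2.1}$$

We will replace these equations by inequalities.

We write an approximate solution as $x/\alpha$ and call $r=\alpha b-Ax$ its scaled residual. The state of the process is a matrix with $s+1$ columns, split into blocks of $1$, $N$, and $s$ rows:

$$Z_t=\begin{pmatrix}a_t\\ Y_t\\ C_t\end{pmatrix},\qquad Z_0=\begin{pmatrix}1&0\\0&0\\0&-I_s\end{pmatrix}.$$

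Given a unit vector $u_t\in\mathbb C^{s+1}$, define

$$\alpha_t=\frac{a_tu_t}\theta,\quad x_t=\frac{Y_tu_t}\theta,\quad r_t=\alpha_tb-Ax_t,\quad w_t=\begin{pmatrix}\alpha_t\\ x_t+\omega r_t\\ \omega P^Hr_t\end{pmatrix}. \tag{2.2}$$

We consider sequences that satisfy, for some $\delta\ge0$,

$$Z_{t+1}=Z_t(I-u_tu_t^H)+w_tu_t^H+\Delta_t,\qquad\|\Delta_t\|\le\delta\|Z_t\|,\qquad\|C_tu_t\|\le\delta\|Z_t\|. \tag{2.3}$$

**THEOREM 2.1.** *Let (2.3) hold for the steps $0,\dots,t$, and suppose that*

$$\eta_t:=\frac{3\kappa\delta}{\theta}\sum_{i=0}^t\|Z_i\|\le\frac1{4\omega}.$$

*Then*

(i) $\|P^HB^{-j}r_t\|\le\theta^{-j}$ *for all* $j\ge1$;

(ii) $\|a_{t+1}\|\ge\theta^{N-t-1}/(8\kappa)$.

*Proof.* For $|z|\le1$ we have

$$B-zI=(B-I)\big(I-(1-z)(\omega A)^{-1}\big),\qquad\|(1-z)(\omega A)^{-1}\|\le\frac1{2N}. \tag{2.4}$$

Hence $R(z)=(B-I)(B-zI)^{-1}$ is analytic on the closed unit disk, with $\|R(z)\|\le2$ and $R(1)=I$. Let $x_*=A^{-1}b$, and define

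$$\mathcal L(z)=\big(-P^HR(z)x_*,\ \ P^HR(z),\ \ -I_s\big),\qquad H_i(z)=\mathcal L(z)Z_i.$$

Then $\|\mathcal L(z)\|\le(4\kappa^2+5)^{1/2}\le3\kappa$.

We first derive a recurrence for $H_i$. Put $e=x_i-\alpha_ix_*$, so that $\omega r_i=(B-I)e$. By (2.2),

$$H_i(z)u_i+C_iu_i=\theta P^HR(z)e=\theta\omega P^H(B-zI)^{-1}r_i. \tag{2.5}$$

Since $x_i+\omega r_i-\alpha_ix_*=Be$, we also have

$$\mathcal L(z)w_i=P^H\big(R(z)B-(B-I)\big)e=zP^HR(z)e.$$

Substitution in (2.3) gives

$$H_{i+1}(z)=H_i(z)\Theta_i(z)+F_i(z),\qquad\Theta_i(z)=I+\Big(\frac z\theta-1\Big)u_iu_i^H, \tag{2.6}$$

where $F_i(z)=(z/\theta)C_iu_iu_i^H+\mathcal L(z)\Delta_i$. Similarly, $a_{i+1}$ equals $a_i\Theta_i(1)$ plus the first row of $\Delta_i$. For $|z|\le1$ the error terms satisfy

$$\|F_i(z)\|+\|\Delta_i\|\le(\theta^{-1}+3\kappa+1)\,\delta\|Z_i\|\le3\kappa\delta\|Z_i\|/\theta. \tag{2.7}$$

Now let $|z|=\theta$. Then every $\Theta_i(z)$ is unitary. For $i\le t+1$, the singular values of $H_i(z)$ therefore differ from those of $H_0(z)$ by at most $\eta_t$. We have $H_0(z)=(g,\ I_s)$ with $\|g\|\le2\kappa$. Its largest singular value is at most $\sqrt5\,\kappa$, and the other $s-1$ equal one. Since $\eta_t\le1/(16N)$, it follows that

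$$\|H_t(z)u_t+C_tu_t\|\le3\kappa,\qquad\prod_{j=1}^s\sigma_j(H_{t+1}(z))\le3\kappa\qquad(|z|=\theta). \tag{2.8}$$

The coefficient of $z^{j-1}$ in (2.5), with $i=t$, is $\theta\omega P^HB^{-j}r_t$. Cauchy's estimate gives $\|P^HB^{-j}r_t\|\le3\kappa\theta^{-j}/\omega$, which proves (i).

For (ii) we evaluate at $z=1$. Let

$$M_i=\begin{pmatrix}a_i\\H_i(1)\end{pmatrix},\qquad\text{so that}\qquad M_0=\begin{pmatrix}1&0\\-P^Hx_*&I_s\end{pmatrix}.$$

Thus $\det M_0=1$ and $\|M_0^{-1}\|\le2\kappa$. Each $\Theta_i(1)$ has determinant $1/\theta$ and an inverse of norm one. By (2.6) and (2.7),

$$M_{t+1}=(M_0+G)\,\Theta_0(1)\cdots\Theta_t(1),\qquad\|G\|\le\eta_t.$$

Consequently,

$$|\det M_{t+1}|\ge(1-2\kappa\eta_t)^{s+1}\theta^{-t-1}\ge\tfrac34\,\theta^{-t-1}. \tag{2.9}$$

In particular $a_{t+1}\ne0$. Let the $s$ columns of $U$ be an orthonormal basis of its null space. Then

$$|\det M_{t+1}|=\|a_{t+1}\|\,|\det(H_{t+1}(1)U)|. \tag{2.10}$$

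By the Schur complement formula,

$$f(z):=\det(B-zI)\det(H_{t+1}(z)U)=(-1)^s\det\begin{pmatrix}B-zI&(Y_{t+1}-x_*a_{t+1})U\\P^H(B-I)&C_{t+1}U\end{pmatrix}.$$

So $f$ is a polynomial of degree at most $N$. The maximum principle for $f(z)/z^N$ on $|z|\ge\theta$ gives $|f(1)|\le\theta^{-N}\max_{|z|=\theta}|f(z)|$. On that circle, (2.4) gives $|\det(B-zI)|\le2|\det(B-I)|$. With (2.8) we obtain

$$|\det(H_{t+1}(1)U)|\le6\kappa\,\theta^{-N}.$$

Together with (2.9) and (2.10), this proves (ii). ∎

*Remark.* The bound in (i) does not depend on $t$, whereas the bound in (ii) grows by a factor $1/\theta$ per step. After about $N+j$ steps, some residual $r_t/\alpha_t$ therefore nearly satisfies the $j$ conditions in (2.1).

## 3. The unitary IDR(s) algorithm.

### 3.1. The prototype.

Figure 3.1 implements (2.2) and (2.3).

```
a = (1,0,...,0);  Y = 0;  C = (0, -I);
for t = 0, 1, 2, ... do
    compute a unit vector u with C u = 0;
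    α = a u / θ;  x = Y u / θ;
    r = α b - A x;
    if |α| ≥ 1/2 and ‖r‖ ≤ 2τ|α| then return x/α;
    a = a + (α - a u) uᴴ;
    Y = Y + (x + ω r - Y u) uᴴ;
    C = C + (ω Pᴴ r - C u) uᴴ;
end for
```

FIG. 3.1. *The unitary IDR(s) algorithm with tolerance parameter $\tau$.*

We note the following.

- The matrix $C$ is $s\times(s+1)$, so $u$ always exists. There is no pivot that can vanish, and no look-ahead is needed.
- Since $Y_0=0$, the steps $0,\dots,T$ use $T$ products with $A$.
- A step takes $s+1$ inner products, $2s+O(1)$ vector updates, and $O(s^3)$ operations to find $u$. The storage is $2s+4$ vectors, including $P$ and $b$. The prototype in [20] stores $3s+5$.
- Several ingredients are borrowed. The step is a projected secant step in the manner of Wolfe [24], and the start from an identity matrix and zero vectors follows [23]. The matrices $\Theta_i$ are Blaschke–Potapov factors [16]. They replace the elimination steps of Hermite–Padé algorithms such as [2].

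We use the standard model of $p$-bit floating-point arithmetic without overflow or underflow. We assume that a computed product $Av$ has an error of at most $N^{O(1)}2^{-p}\|v\|$.

Householder QR applied to $C_t^H$ yields a vector $\hat u$ for which $\|C_t\hat u\|\le N^{O(1)}2^{-p}\|C_t\|$ and $|\|\hat u\|-1|\le N^{O(1)}2^{-p}$, whatever the rank of $C_t$ [9, Chapter 19]. Take $u_t=\hat u/\|\hat u\|$. The rest of the step consists of a fixed number of matrix operations, with intermediate results of norm $O(\omega\|Z_t\|/\theta)$. Hence the computed states satisfy (2.3) with

$$\delta=N^{O(1)}\,2^{-p}\,\omega/\theta. \tag{3.1}$$

Moreover, the computed $\hat\alpha$, $\hat x$, $\hat r$ differ from the values in (2.2) by at most $\delta\|Z_t\|$.

### 3.2. Termination.

We need a quantitative form of genericity. Suppose that, for some integer $\nu\ge1$ and some $\sigma>0$,

$$\sum_{l=0}^{\nu-1}\|P^HA^lv\|^2\ge\sigma^2\|v\|^2\qquad\text{for all }v\in\mathbb C^N. \tag{3.2}$$

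By (2.1), such a $\sigma$ exists exactly when $\mathcal G_\nu=\{0\}$. The generic case is $\nu=\lceil N/s\rceil$.

**THEOREM 3.1.** *Assume (3.2). Let $0<\tau\le1$, let $k\ge0$ be an integer, and put*

$$T=N+\nu+k,\qquad\Gamma=\frac{2(1+\omega)^\nu}\sigma,\qquad Q=\frac{8\omega T\Gamma}\tau.$$

*Let (2.3) hold with*

$$\theta^{k+1}\le Q^{-1},\qquad\delta\le\theta^{\nu+1}Q^{-3}.$$

*Then there is a $t\le T$ such that $|\alpha_t|\ge1$, $\|r_t\|\le\tau|\alpha_t|$, and $\delta\|Z_i\|\le\tau/16$ for all $i\le t$.*

*Proof.* Since $\sigma^2\le\nu$, we have $\Gamma\ge2^\nu$. Put $\rho=\Gamma\theta^{-\nu}$.

We first show that Theorem 2.1(i) implies $\|r_t\|\le\rho$. Let $v=B^{-\nu}r_t$. Then $\|P^HB^lv\|\le\theta^{-\nu}$ for $0\le l<\nu$. Expanding $A^l=\omega^{-l}(I-B)^l$ gives $\|P^HA^lv\|\le2^{-l}\theta^{-\nu}$. By (3.2), $\|v\|\le2\theta^{-\nu}/\sigma$, and so $\|r_t\|\le(1+\omega)^\nu\|v\|\le\rho$.

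Let $t_*$ be the first index with $|\alpha_t|\ge\rho/\tau$, or $\infty$ if there is none. We prove by induction that

$$\|Z_t\|\le4(t+1)\,\omega\rho/\tau\qquad\text{for }t\le\min(t_*,T). \tag{3.3}$$

This is true for $t=0$, since $\|Z_0\|=1$. If it is true up to $t$, then

$$\eta_t\le\frac{12\kappa\omega\Gamma(T+1)^2}{\tau Q^3}\le\frac{\tau}{4\omega}. \tag{3.4}$$

So Theorem 2.1 applies, and $\|r_t\|\le\rho$. If $t<t_*$, then $|\alpha_t|<\rho/\tau$ and $\|x_t\|\le\kappa(|\alpha_t|+\|r_t\|)\le2\kappa\rho/\tau$. Hence

$$\|w_t\|\le(1+2\kappa+2\omega)\rho/\tau\le3\omega\rho/\tau.$$

Since $\|Z_{t+1}\|\le\|Z_t\|+\|w_t\|+\|\Delta_t\|$ and $\|\Delta_t\|\le1$, the induction is complete.

Suppose that $t_*>T$. The first row of (2.3) then gives

$$\|a_{T+1}\|\le1+\sum_{t=0}^T\big(|\alpha_t|+\|\Delta_t\|\big)\le(T+3)\rho/\tau.$$

On the other hand, Theorem 2.1(ii) gives

$$\|a_{T+1}\|\ge\frac{\theta^{-\nu-k-1}}{8\kappa}\ge\frac{Q\,\theta^{-\nu}}{8\kappa}=4NT\rho/\tau.$$

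These bounds are incompatible, so $t_*\le T$. At $t=t_*$ we have $|\alpha_t|\ge\rho/\tau\ge1$ and $\|r_t\|\le\rho\le\tau|\alpha_t|$. The bound on $\delta\|Z_i\|$ follows from (3.4). ∎

**COROLLARY 3.2.** *Assume (3.2), let $\tau$, $k$, and $Q$ be as above, and take $\theta=\frac12Q^{-1/(k+1)}$. With*

$$p=O\Big(\Big(1+\frac\nu{k+1}\Big)\log Q\Big)$$

*bits, the algorithm of Figure 3.1 returns a vector with residual norm at most $3\tau$ after at most $N+\nu+k$ products.*

*Proof.* By (3.1), and since $\nu=O(\log Q)$, this word length gives the required $\delta$. Up to the step $t$ of Theorem 3.1, the computed $\hat\alpha$, $\hat x$, $\hat r$ have errors of at most $\tau/16$. At step $t$ we therefore have $|\hat\alpha|\ge\frac{15}{16}$ and $\|\hat r\|\le\frac{17}{15}\tau|\hat\alpha|$, so the test is passed.

If the test is passed at that step or earlier, then

$$\|\hat\alpha b-A\hat x\|\le\|\hat r\|+\tfrac3{16}\tau\le\tfrac{19}8\tau|\hat\alpha|.$$

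Rounding in the test and in the final division adds $N^{O(1)}\kappa2^{-p}$ to the residual norm, which is less than the remaining margin. ∎

## 4. The choice of P.

Random shadow vectors are recommended in [20, section 4.1]. We show that they give (3.2) with $\log(1/\sigma)$ proportional to $N/s$, up to a logarithm. For symmetric positive semidefinite matrices, bounds of this kind are proved in [15, 14, 5]. We need complex eigenvalues and nonorthogonal eigenvectors. The reduction to one column of $P$ at a time is taken from [15].

We use the Carbery–Wright inequality [4]. There is an absolute constant $C_0\ge1$ such that, for a nonzero real polynomial $q$ of degree at most $d$ in standard Gaussian variables,

$$\Pr\big(|q|\le\xi\,(\mathbb Eq^2)^{1/2}\big)\le C_0\,d\,\xi^{1/d}\qquad(\xi>0). \tag{4.1}$$

**THEOREM 4.1.** *Let $A=V\operatorname{diag}(\lambda_i)V^{-1}$, where $\|V\|\|V^{-1}\|\le\kappa_V$ and $|\lambda_i-\lambda_j|\ge\gamma$ for $i\ne j$, with $0<\gamma\le1$. Let $P=G/\|G\|_F$, where $G$ has independent real standard Gaussian entries, and let $0<\phi<1$. With probability at least $1-\phi$, (3.2) holds with*

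$$\nu=\lceil N/s\rceil,\qquad\sigma=\Big(\frac{\gamma\phi^2}{24C_0N^3\kappa_V}\Big)^\nu.$$

*Proof.* Scale $V$ so that $\|V^{-1}\|=1$. Write $N=d_1+\dots+d_s$ with $1\le d_j\le\nu$. Let $g_j$ be column $j$ of $G$, and put $h_j=V^Tg_j$. Let $K$ be the square matrix with rows $h_j^T\operatorname{diag}(\lambda_i)^l$ for $0\le l<d_j$. The rows of $KV^{-1}$ are the vectors $g_j^TA^l$. It therefore suffices to show that $\|G\|_F\,\kappa_V\|K^{-1}\|\le1/\sigma$.

For each $j$, choose an $N\times d_j$ matrix $W_j$ with orthonormal columns that is annihilated by the $N-d_j$ rows not involving $h_j$. It can be chosen independently of $g_j$. Let $S_j$ be the product of the remaining $d_j$ rows with $W_j$. If all $S_j$ are nonsingular, then

$$K^{-1}=(W_1S_1^{-1},\dots,W_sS_s^{-1}).$$

Fix $j$, condition on the other columns of $G$, and drop the index. For an index set $I$, let $\mathcal V_I$ be the Vandermonde determinant of the $\lambda_i$, $i\in I$. Let $W_I$ consist of the corresponding rows of $W$, and let $h^I$ be the product of the corresponding entries of $h$. The Cauchy–Binet formula gives

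$$\det S=\sum_{|I|=d}\mathcal V_I\det(W_I)\,h^I.$$

Let $\mu>0$ be the Euclidean norm of the coefficients of this polynomial in $h$.

We first bound the adjugate of $S$. For $|J|=d-1$, let $c(J)\in\mathbb C^d$ be the vector of signed maximal minors of $W_J$. Up to sign, the minor of $S$ that omits the power $l$ and the column $i$ is

$$\sum_{|J|=d-1}\mathcal V_J\,e_{d-1-l}(\lambda_J)\,c_i(J)\,h^J,$$

where $e_r$ is the elementary symmetric polynomial of degree $r$. Since $|\lambda_i|\le1$, we have $\sum_r|e_r(\lambda_J)|^2\le4^{d-1}$. The Cauchy–Schwarz inequality gives

$$\|\operatorname{adj}S\|_F^2\le(2\|h\|)^{2(d-1)}\sum_J|\mathcal V_J|^2\|c(J)\|^2.$$

Next, $\sum_{i\notin J}|\det W_{J\cup\{i\}}|^2=\|Wc(J)\|^2=\|c(J)\|^2$, and $|\mathcal V_{J\cup\{i\}}|\ge\gamma^{d-1}|\mathcal V_J|$. Each $I$ arises from $d$ pairs $(J,i)$, so

$$d\mu^2\ge\gamma^{2(d-1)}\sum_J|\mathcal V_J|^2\|c(J)\|^2.$$

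We conclude that

$$\|\operatorname{adj}S\|\le\sqrt d\,(2\|h\|/\gamma)^{d-1}\mu. \tag{4.2}$$

We now bound the determinant from below. For a homogeneous polynomial $q=\sum_\beta q_\beta g^\beta$ of degree $d$, put $\|q\|_*^2=\sum_\beta\beta!\,|q_\beta|^2$. This is the squared $L^2$ norm of the top-degree part of its Hermite expansion, so $\mathbb E|q(g)|^2\ge\|q\|_*^2$. It is also $d!$ times the squared Frobenius norm of the symmetric coefficient tensor of $q$.

As a polynomial in $h$, $\det S$ is multilinear and has $\|\cdot\|_*$-norm $\mu$. The substitution $h=V^Tg$ applies $V^{\otimes d}$ to its tensor. This does not decrease the norm, because $\|V^{-1}\|=1$. Hence $\mathbb E|\det S|^2\ge\mu^2$.

Apply (4.1) to the real or the imaginary part of $\det S$, whichever has the larger second moment. Except with probability $d\phi/(2N)$,

$$|\det S|\ge\frac\mu{\sqrt2}\Big(\frac\phi{2C_0N}\Big)^d. \tag{4.3}$$

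Summed over $j$, these probabilities amount to $\phi/2$. By Markov's inequality, $\|G\|_F\le2N/\phi$ except with probability $\phi/2$, and then $\|h_j\|\le2N\kappa_V/\phi$. Outside the exceptional events, (4.2) and (4.3) give

$$\|G\|_F\,\kappa_V\|K^{-1}\|\le s\sqrt{2\nu}\,\Big(\frac{8C_0N^2\kappa_V}{\gamma\phi^2}\Big)^\nu.$$

Since $s\sqrt{2\nu}\le3N$, the right-hand side is at most $1/\sigma$. ∎

Taking $k=\lfloor\varepsilon N/s\rfloor$ in Corollary 3.2, so that $\nu/(k+1)\le2/\varepsilon$, gives our main upper bound.

**COROLLARY 4.2.** *Let $A$ and $P$ be as in Theorem 4.1, with the bounds $\kappa$, $\kappa_V$, $\gamma$ known, and let $0<\varepsilon,\tau\le1$. With probability at least $1-\phi$, unitary IDR(s) attains a residual norm of at most $3\tau$ within $N+\lceil N/s\rceil+\lfloor\varepsilon N/s\rfloor$ products, using*

$$p=O\Big(\frac1\varepsilon\Big(\frac Ns\log\frac{N\kappa\kappa_V}{\gamma\phi}+\log\frac1\tau\Big)\Big)$$

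*bits. On this event the conclusion holds for all admissible rounding errors.*

*Remark.* A choice $\varepsilon<s/N$ gives the count $N+\lceil N/s\rceil$ itself, at the price of a further factor of order $N/s$ in $p$.

The assumption on the spectrum can be removed if the algorithm may add a sparse matrix to $A$. We use a theorem of Shah, Srivastava, and Zeng [17, Theorem 1.1]. Let $0<\beta\le\frac12$. Let $E$ have independent entries that are standard complex Gaussian with probability $N^{\beta-1}$ and zero otherwise. For a matrix $M$, put $X=2\|M\|+N$ and $r=\lceil3/(2\beta)\rceil$. If $(\log N\log X)^3\le N^\beta$, then, except with probability $O(N^{-r})$, the matrix $M+E$ has eigenvector condition number at most $X^{15r}$ and eigenvalue gaps at least $X^{-15r}$.

**COROLLARY 4.3.** *Fix $0<\beta\le\frac12$. Let $N$ be large, $0<\varepsilon,\tau\le1$, and $\log(\kappa/\tau)\le N^{\beta/4}$. For every $A$ with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, a residual norm of at most $4\tau$ can be attained with probability $1-O(N^{-1/2})$, using the number of products in Corollary 4.2 and $O_\beta(\varepsilon^{-1}(N/s)\log(N\kappa/\tau))$ bits. The expected extra storage is $N^{1+\beta}$ entries, which is at most $sN$ if $s\ge N^\beta$.*

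*Proof.* Put $\zeta=\tau/(8N\kappa)$. By Markov's inequality, $\|E\|_F\le N$ except with probability $N^{-1/2}$. Then $A'=(A+\zeta E)/2$ satisfies $\|A'\|\le1$ and $\|A'^{-1}\|\le4\kappa$. The cited theorem, with $M=A/\zeta$, bounds $\log(\kappa_V/\gamma)$ for $A'$ by $O_\beta(\log(N\kappa/\tau))$.

Apply Corollary 4.2 to $A'x'=b$ with $\phi=1/N$, and put $x=x'/2$. Then $\|x\|\le8\kappa$, and $\|b-Ax\|\le3\tau+\zeta N\|x\|\le4\tau$. ∎

## 5. Examples that require long words.

### 5.1. The class of methods.

An *$m$-vector method* has access to $b$ and to $m$ stored vectors, which are initially zero. In each step it forms a linear combination $v$ of these vectors and receives a vector $w$ with

$$\|w-Av\|\le2^{-p}\|A\|\|v\|. \tag{5.1}$$

It then replaces the stored vectors by $m$ linear combinations of the old ones, $b$, and $w$. Its output is a linear combination of $b$ and the stored vectors.

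All linear combinations are exact, and their coefficients are unrestricted. They may depend on the whole history, on inner products with any number of shadow vectors, on random numbers, and even on $A$ itself.

With a zero initial guess and no preconditioner, the class contains IDR(s), Bi-CGSTAB, BiCGstab($\ell$), and restarted GMRES. It contains unitary IDR(s) with $m=s+1$. We say that a method *needs at least $T$ products* if errors satisfying (5.1) can be chosen so that $\|b-Ax\|\ge\|b\|$ for every output $x$ formed with fewer products.

### 5.2. A general construction.

Let $N=2n$ with $n\ge4$, let $\kappa\ge2$, and let $p\ge1$. Let $\Pi$ be the cyclic shift on $\mathbb C^n$, so that $\Pi e_i=e_{i+1}$ for $i<n$ and $\Pi e_n=e_1$. For a diagonal unitary matrix $D$ we take

$$A=\begin{pmatrix}D&0\\0&\kappa^{-1}\Pi\end{pmatrix},\qquad b=\begin{pmatrix}0\\e_1\end{pmatrix}. \tag{5.2}$$

This matrix is normal, with norm one and condition number $\kappa$.

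The shift is the classical example of stagnation [13]: a method has to move along the chain $e_1,\dots,e_n$. While it does so, errors in the first block grow relative to the leading entry of the chain. The pairing of a chain with an obstacle that is costly to remember is also used in memory lower bounds for optimization [11].

We say that $D$ has *property $(m,\ell,M)$* if the following holds. For all $y_1,\dots,y_m\in\mathbb C^n$ and every index $i\ge0$, there is a vector $\xi$ with $\|\xi\|\le1$ such that

$$|q_i|\le M\,\Big\|q(D)\xi+\sum_{j=1}^m\psi_j(D)y_j\Big\| \tag{5.3}$$

for all polynomials $q,\psi_1,\dots,\psi_m$ of degree less than $\ell$. Here $q_i$ is the coefficient of $z^i$ in $q$.

**THEOREM 5.1.** *Let $D$ have property $(m,\ell,M)$, with $1\le\ell\le n$ and $M\ge1$, and put*

$$L=\Big\lceil\frac{2p+2+\log_2M}{\log_2\kappa}\Big\rceil.$$

*Then every $m$-vector method needs at least $\ell n/(4L)$ products for (5.2).*

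*Proof.* Write $\delta=2^{-p}$. For $v\in\mathbb C^N$, let $v'$ denote its first block and $v_1,\dots,v_n$ the entries of its second block. If $x_n=0$, then $(b-Ax)_1=1$, and so $\|b-Ax\|\ge1$.

With exact products, $n-1$ of them are needed to make $x_n$ nonzero. This proves the theorem if $L\ge n-1$. We may thus assume that $L\le n-2$.

Divide the run into phases of $\ell$ products. Suppose that, at the start of a phase, the second blocks of $b$ and of all stored vectors vanish beyond position $f$, where $f+L\le n-1$. Initially this holds with $f=1$. Let $y_1,\dots,y_m$ be the first blocks of the stored vectors, and choose $\xi$ as in (5.3) with $i=L-1$. Throughout the phase we answer a request $v$ with

$$w=Av+\begin{pmatrix}\frac\delta2v_f\,\xi\\[2pt]-\kappa^{-1}v_{f+L}\,e_{f+L+1}\end{pmatrix}. \tag{5.4}$$

The lower part of the error cuts the chain. All second blocks therefore vanish beyond position $f+L$ during this phase.

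We must check that (5.4) satisfies (5.1). We claim that, after $t$ products of the phase, every available vector $v$ has the form

$$v'=\tfrac\delta2\,q(D)\xi+\sum_j\psi_j(D)y_j,\qquad v_{f+1+l}=\kappa^{-l-1}q_l\quad(0\le l<L), \tag{5.5}$$

with polynomials of degree at most $t$. For $t=0$ this holds with $q=0$. The form is preserved by linear combinations. If $v$ has this form, then so does the vector $w$ in (5.4), with $q$ replaced by $zq(z)+v_f$ and $\psi_j$ by $z\psi_j(z)$. This proves the claim.

For a vector $v$ that is multiplied during the phase, the degrees are less than $\ell$. By (5.3) and (5.5), $\frac\delta2|q_{L-1}|\le M\|v\|$. Since $\kappa^L\ge4M/\delta^2$, we obtain

$$|v_{f+L}|=\kappa^{-L}|q_{L-1}|\le\tfrac\delta2\|v\|.$$

Both parts of the error in (5.4) thus have norm at most $\frac\delta2\|v\|$, and (5.1) holds.

The next phase starts with $f+L$ in place of $f$. We can complete $\lfloor(n-2)/L\rfloor\ge n/(4L)$ phases, and position $n$ remains zero throughout. ∎

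### 5.3. An example with multiple eigenvalues.

**COROLLARY 5.2.** *Let $N\ge8$ be even, $1\le m<N/2$, and $2\le\kappa\le2^p$. There is a normal system with condition number $\kappa$ for which every $m$-vector method needs at least*

$$\frac{N^2\log_2\kappa}{320\,mp}$$

*products.*

*Proof.* Let $\ell=\lfloor n/(m+1)\rfloor\ge n/(4m)$. Let the diagonal of $D$ consist of $\ell$th roots of unity, each occurring at least $m+1$ times.

Given $y_1,\dots,y_m$, choose in each eigenspace a vector of norm $\ell^{-1/2}$ that is orthogonal to all $y_j$. Let $\xi$ be the sum of these vectors. Then $q(D)\xi$ is orthogonal to every $\psi_j(D)y_j$. By Parseval's identity, $\|q(D)\xi\|^2=\sum_i|q_i|^2$ if $\deg q<\ell$.

So $D$ has property $(m,\ell,1)$, and Theorem 5.1 applies with $L\le5p/\log_2\kappa$. ∎

### 5.4. An example with separated eigenvalues.

To match Corollary 4.2 we need simple eigenvalues. Let the diagonal of $D$ now consist of the $n$ distinct $n$th roots of unity $\lambda_1,\dots,\lambda_n$. Then (5.2) has $\kappa_V=1$ and eigenvalue gaps at least $1/(N\kappa)$.

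We use the trigonometric Remez inequality [3, section 5.1]. If a real trigonometric polynomial of degree at most $d$ has modulus at most one on a period, outside a set of measure at most $\mu\le\pi/2$, then its modulus is at most $e^{4d\mu}$ everywhere.

**LEMMA 5.3.** *If $(m+1)\ell\le n/4$, then this $D$ has property $(m,\ell,\sqrt n\,E)$, where $E=\exp(4\pi(m+1)\ell^2/n)$.*

*Proof.* Let $\mathcal K$ be the span of the vectors $D^ly_j$ with $l<\ell$, so that $\dim\mathcal K\le m\ell$. Let $h$ be an extreme point of the compact convex set

$$\{h\in\mathcal K^\perp:\ |h_j|\le1\text{ for all }j\},$$

and let $J=\{j:|h_j|=1\}$. At most $m\ell$ indices lie outside $J$. Otherwise some nonzero vector of $\mathcal K^\perp$ would be supported outside $J$, and $h$ would not be extreme.

Let $\deg q<\ell$, and suppose that $|q(\lambda_j)|\le1$ for $j\in J$. The part of the unit circle where $|q|>1$ consists of fewer than $\ell$ open arcs, which together contain at most $m\ell$ of the $\lambda_j$. An arc containing $r$ of them has length at most $2\pi(r+1)/n$. The total length is therefore at most $2\pi(m+1)\ell/n\le\pi/2$. The Remez inequality, applied to $|q|^2$, gives $|q|\le E$ on the circle.

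By scaling and Cauchy's estimate, $|q_i|\le E\max_{j\in J}|q(\lambda_j)|$ for all $q$ of degree less than $\ell$. By duality there are numbers $c_j$, zero outside $J$, such that

$$q_i=\sum_jc_j\,q(\lambda_j),\qquad\sum_j|c_j|\le E.$$

Put $\xi_j=c_jh_j/E$. Then $\|\xi\|\le1$, and $h^H(q(D)\xi+y)=q_i/E$ for every $y\in\mathcal K$. Since $\|h\|\le\sqrt n$, (5.3) follows. ∎

**COROLLARY 5.4.** *For each $K\ge1$ there is a $c>0$ with the following property. Let $N$ be even, $\kappa\ge2$, and $1\le m\le cN/\log N$. If*

$$p\le c\,\frac Nm\log_2\kappa,$$

*then every $m$-vector method needs more than $KN$ products for this system.*

*Proof.* Put $\beta=1/(200K)$ and $\ell=\lfloor\beta n/(m+1)\rfloor$. If $c$ is small enough, the hypotheses imply $n\ge4$, $\beta\ell\ge3+\log_2n$, and $p\le\beta\ell\log_2\kappa$.

Lemma 5.3 gives $\log_2M\le\frac12\log_2n+19\beta\ell$. Hence $L\le21\beta\ell+3+\frac12\log_2n\le22\beta\ell$. By Theorem 5.1, at least $n/(88\beta)>KN$ products are needed. ∎

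## 6. Concluding remarks.

Consider normal matrices of even order with norm one, condition number at most $\kappa$, and eigenvalue gaps at least $1/(N\kappa)$. Let $\kappa\ge N$ and $s+1\le cN/\log N$. Fix $\varepsilon$, $K$, the tolerance, and the failure probability. Corollaries 4.2 and 5.4 then give two matching statements:

1. A word length of order $(N/s)\log\kappa$ suffices for an $(s+1)$-vector method to reach the tolerance within $N+(1+\varepsilon)N/s+1$ products.
2. A word length of the same order is necessary, under worst-case errors, for any $(s+1)$-vector method to reduce the residual at all within $KN$ products.

Increasing $s$ thus divides both the excess number of products and the required precision by $s$. Throughout this range, the stored vectors occupy on the order of $N^2\log\kappa$ bits.

The upper bound is proved for the new variant, not for the prototype of [20]. Its parameters are chosen for the worst case, and we make no claim about its performance in double precision.

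The lower bound concerns errors chosen within the normwise bound (5.1), not a particular rounding rule. It does not cover methods that use $A^H$, preconditioners, additional starting vectors, or the perturbation in Corollary 4.3. Nor does it restrict the bit complexity of general solvers, for which see [10].

Two questions remain open. For bounded $\kappa$, our two bounds differ by a factor $\log N$. We also do not know whether a method of the class in section 5.1 can attain a bound like (1.1) without an assumption on the eigenvalues and eigenvectors.
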